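# Cover inequality separation is NP-hard with a gap to the split closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan et al. (Oper. Res. Lett. 23 (1998) 35–40) proved that cover inequality separation is NP-hard. We show that, for one 0–1 knapsack constraint with coefficients written in binary, it is NP-hard even to distinguish a point that violates a facet-defining cover inequality from a point that satisfies every split cut of the constraint. Hence separating the Chvátal–Gomory cuts or the split cuts of a single knapsack constraint is NP-hard. The distinction can be made in polynomial time if the split closure is replaced by the second Chvátal closure. We also show that cover separation is NP-complete at extreme points that the cutting plane method can reach on a knapsack problem by adding only cover inequalities.

*Keywords:* Integer programming; Cover inequalities; Split closure; Separation problem

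## 1. Introduction

The NP-hardness of separating a class of inequalities does not in general carry over to a larger or a smaller class. The hard points may be cut off by other inequalities that are easy to find, or the violated inequalities may be too weak to matter. The hard points may also be ones that a cutting plane algorithm never meets. We examine these possibilities for the cover inequalities used by Crowder et al. [6], who conjectured that they can be separated in polynomial time.

Ferreira [10] proved NP-hardness for an arbitrary point. Klabjan et al. [15] proved it for an optimal solution of the linear programming (LP) relaxation in two settings: one row and a point that need not be extreme, or many rows and an extreme point. Other classes were then treated one at a time. Gu et al. [12] dealt with lifted cover inequalities, and Del Pia et al. [7] with extended cover, $(1,k)$-configuration and weight inequalities. For general systems, separation is NP-hard for Chvátal–Gomory cuts [8] and for split cuts [2]. We know of no earlier proof of these last two results for a single 0–1 knapsack constraint.

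Let $B=\{0,1\}$ and $N=\{1,\dots,n\}$. We write $e$ for the vector of ones and $v(S)$ for $\sum_{i\in S}v_i$. A binary integer program (BIP) has the form $\max\{cx: Ax\le d,\ x\in B^n\}$, where $A$ and $d$ are nonnegative and integral. All numbers are encoded in binary. For a row $(a,b)$ of $(A,d)$, let
$$Q=\{x\in[0,1]^n: ax\le b\},\qquad P=\operatorname{conv}(Q\cap B^n).$$
A set $C\subseteq N$ with $a(C)>b$ is a *cover*, and $x(C)\le |C|-1$ is its *cover inequality*. We mostly use the variables $y=e-x$, in which the row and the cover inequality read
$$ay\ge D:=a(N)-b,\qquad y(C)\ge1 .$$
A point of $Q$ that violates a cover inequality also violates that of a minimal cover.

By a *lifted cover inequality* we mean an inequality
$$x(C)+\sum_{j\notin C}\alpha_jx_j\le |C|-1$$
that is valid for $P$, where $C$ is a cover and the $\alpha_j$ are nonnegative reals. This includes extended covers and both sequential and simultaneous up-lifting. It does not include down-lifting.

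A *split cut* [4] is an inequality valid for
$$\operatorname{conv}\{x\in Q:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}$$
for some $(\pi,\pi_0)\in\mathbb Z^{n+1}$. The intersection of all these sets is the *split closure* of $Q$. If $\pi$ is integral and $\pi x\le\beta$ is valid for $Q$, then the *Chvátal–Gomory cut* $\pi x\le\lfloor\beta\rfloor$ is a split cut. These cuts define the Chvátal closure $Q'$, and $Q''=(Q')'$ is the second Chvátal closure. Cover inequalities are valid for $Q'$, because $\max\{x(C):x\in Q\}<|C|$ for every cover $C$.

For a constant $0<\delta<1$ we consider the following gap version of the separation problem.

**Problem GSP**

*Input:* A row $(a,b)$ and a rational point $x^*\in Q$ for which one of two cases holds.

- *Yes:* $x^*$ violates a minimal cover inequality that defines a facet of $P$.
- *No:* $x^*$ has all of the following properties.
  - (a) It lies in the split closure of $Q$.
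  - (b) It satisfies every lifted cover inequality.
  - (c) It satisfies every valid inequality $\alpha x\le\beta$ for $P$ in which $\alpha$ is integral and has at most $n-n^\delta$ entries greater than 1.

*Output:* Which case holds?

In Section 2 we prove that GSP is NP-hard, even for points in the Lasserre relaxation of level $\lfloor n-n^\delta\rfloor$. Consequently separation is NP-hard for every class that contains the facet-defining cover inequalities and consists of inequalities of the kinds (a)–(c).

Section 3 concerns extreme points. We obtain a row-by-row version of the gap when $x^*$ is the unique LP optimum. We also prove that ordinary cover separation is NP-complete when the BIP is a knapsack problem and $x^*$ is reached by adding cover inequalities one at a time. The latter result contains both hardness theorems of [15].

Section 4 marks the limit of the gap. GSP becomes polynomially solvable if the split closure in (a) is replaced by $Q''$, or if (c) is required for all valid inequalities with coefficients in $\{0,1,2\}$.

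Our reductions use exponentially large coefficients. Unless P = NP, polynomially bounded ones would not suffice, since dynamic programming separates cover inequalities in pseudopolynomial time.

## 2. The gap problem GSP is NP-hard

We begin with a knapsack problem that comes with a basis of solutions of equal cost and asks for a cheaper solution. The basis is needed only in Section 3. It is supplied by the next lemma, which builds on the odd cycle device in [15, Theorem 3]. Chen and Zhu [3] also append auxiliary numbers to obtain many independent tight solutions.

**Lemma 1.** *Let $v_1,\dots,v_\ell$ be integers with $0<v_i<2^L$. Let $g\in\mathbb Z^{\ell+3L}$ consist of these numbers followed by three copies of each of $2^0,\dots,2^{L-1}$. A nonsingular 0–1 matrix $H$ with $Hg=2^Le$ can be constructed in time polynomial in $\ell+L$.*

**Proof.** For each $j=0,\dots,L-1$, form three rows, one for each pair of copies of $2^j$. Such a row selects that pair and the first copy of each of $2^{j+1},\dots,2^{L-1}$. For each $i\le\ell$, form a row that selects $v_i$ and the first copies of the powers in the binary expansion of $2^L-v_i$. The matrix is square and $Hg=2^Le$.

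Suppose $H\xi=0$. By downward induction on $j$, the three entries of $\xi$ belonging to $2^j$ have pairwise sums zero, so they vanish. The remaining rows then give $\xi_1=\dots=\xi_\ell=0$. □

**Problem RKP**

*Input:* Vectors $w,g\in\mathbb Z^r$ and integers $T$ and $G=2^L$, with $1\le L\le r-2$, $0<w_t<T$ and $0<g_t<G$ for all $t$. A nonsingular matrix $H\in B^{r\times r}$ with $Hg=Ge$ and $Hw\ge Te$.

*Output:* Is there a set $I\subseteq\{1,\dots,r\}$ with $w(I)\ge T$ and $g(I)<G$?

**Proposition 1.** *RKP is NP-complete.*

**Proof.** The set $I$ is a certificate. For hardness we start from the NP-complete subset sum problem [5]: given positive integers $v_1,\dots,v_{\ell-1}$ and $V$, does some subset of the $v_i$ have sum $V$?

Let $G=2^L$ be the least power of 2 with $G-1>V+\sum_{i<\ell}v_i$, and put $v_\ell=G-1-V$. Then $0<v_i<G-1$ for all $i$. A subset with sum $G-1$ must contain $v_\ell$, so one exists exactly when the subset sum answer is yes.

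Take $g$ and $H$ from Lemma 1, with $r=\ell+3L$, and set
$$T=3L(G-1),\qquad w_t=\begin{cases}3Lg_t,&t\le\ell,\\ 3Lg_t-1,&t>\ell.\end{cases}$$
Then $0<w_t<T$. Moreover $w(I)=3Lg(I)-\nu(I)$, where $\nu(I)\le3L$ is the number of indices in $I$ that exceed $\ell$. Thus $g(I)=G$ implies $w(I)\ge T$, which gives $Hw\ge Te$. Finally, $w(I)\ge T$ and $g(I)<G$ hold together if and only if $g(I)=G-1$ and $\nu(I)=0$. □

We now associate a knapsack constraint with an instance of RKP. Let $W=\sum_tw_t$, so that $W\ge T$. Define $\sigma_t=2W\cdot3^{r-t}$ and $\sigma=\sum_{t=1}^r\sigma_t$. Then
$$\sum_{s>t}\sigma_s=\tfrac12\sigma_t-W,\qquad t=1,\dots,r. \tag{1}$$
There are $n=2r+k$ items: $r$ pairs $\{p_t,q_t\}$ and a set $U$ of $k\ge1$ heavy items. The data are
$$a_{p_t}=\sigma_t+w_t,\qquad a_{q_t}=\sigma_t,\qquad a_u=M\ \ (u\in U),\qquad b=kM+\sigma+T-1. \tag{2}$$
Here $D=\sigma+W-T+1$ does not depend on $k$ or $M$. The integers $k$ and $M>D$ will be chosen later. The idea of adding heavy items that belong to every cover is taken from Del Pia et al. [7].

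For $I\subseteq\{1,\dots,r\}$ and $1\le t\le r$, let
$$C(I)=U\cup\{p_s:s\in I\}\cup\{q_s:s\notin I\},\qquad E_t=U\cup\{q_1,\dots,q_t\}\cup\{p_t\}.$$

**Lemma 2.** *The row (2) has the following properties.*

1. *Every cover contains $U$.*
2. *If a cover $C$ is not of the form $C(I)$, and $t$ is the first index with $|C\cap\{p_t,q_t\}|\ne1$, then $C$ contains both $p_t$ and $q_t$.*
3. *$C(I)$ is a cover if and only if $w(I)\ge T$. These covers are minimal, and every $E_t$ is a minimal cover.*
4. *Every lifted cover inequality is a cover inequality, and every minimal cover inequality defines a facet of $P$.*

**Proof.** Part 1 holds because $a(N\setminus\{u\})=b+D-M<b$ for $u\in U$.

For part 2, suppose $C$ contains neither $p_t$ nor $q_t$. By (1),
$$a(C)\le kM+W+\sum_{s<t}\sigma_s+2\sum_{s>t}\sigma_s=kM+\sigma-\tfrac12\sigma_t\le b,$$
a contradiction.

For part 3, note that $a(C(I))-b=w(I)-T+1\le W$, while every item weighs at least $2W$. Also, by (1),
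$$a(E_t)-b=\tfrac12\sigma_t+W+w_t-T+1.$$
This is positive since $W\ge T$, and it is at most $\sigma_t$ since $w_t<T$ and $2W\le\sigma_t$. Every item of $E_t$ weighs at least $\sigma_t$, so $E_t$ is a minimal cover.

For part 4, let $C$ be a cover and fix $u\in U$. For $j\notin C$, the set $(C\setminus\{u\})\cup\{j\}$ is not a cover, by part 1. Its incidence vector forces $\alpha_j=0$ in every lifting of $C$. If $C$ is minimal, these vectors and the incidence vectors of the sets $C\setminus\{i\}$, $i\in C$, are $n$ affinely independent points of $P$ with $x(C)=|C|-1$. By parts 1 and 2 no single item is a cover, so $P$ is full-dimensional and the inequality defines a facet. □

**Lemma 3.** *Suppose that $y\in[0,1]^n$ and $\varepsilon>0$ satisfy*
$$y(C(\emptyset))=1-\varepsilon G,\qquad y_{p_t}=y_{q_t}+\varepsilon g_t,\qquad y(E_t)\ge1\qquad(t=1,\dots,r). \tag{3}$$
*If the answer to RKP is yes, then $e-y$ violates a facet-defining minimal cover inequality. Otherwise $e-y$ satisfies all cover inequalities.*

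**Proof.** A cover as in Lemma 2(2) has $y(C)\ge y(E_t)\ge1$. The other covers are the sets $C(I)$ with $w(I)\ge T$, and
$$y(C(I))=1+\varepsilon\,(g(I)-G).$$
The claim follows from parts 3 and 4 of Lemma 2. □

For the rest of this section, $k\ge2$ is a power of 2. Put $\varepsilon=4^{-r-1}/G$ and define $x^*=e-y^*$ by
$$y^*_u=\frac3{4k}\ \ (u\in U),\qquad y^*_{q_t}=3\cdot4^{-t-1},\qquad y^*_{p_t}=y^*_{q_t}+\varepsilon g_t. \tag{4}$$
All coordinates of $y^*$ lie strictly between $0$ and $\frac12$, and
$$y^*(U)+\sum_{s<t}y^*_{q_s}=1-4^{-t},\qquad t=1,\dots,r+1. \tag{5}$$
In particular $y^*(E_t)\ge1-4^{-t}+\frac32\,4^{-t}>1$, and (3) holds.

Choose
$$\theta=\prod_{i\in N}y^*_i,\qquad M=\lceil2^{k+1}D/\theta\rceil .$$
These numbers have length polynomial in $k$ and the size of the RKP instance. Let $\bar Q=\{y\in[0,1]^n:ay\ge D\}$. By the choice of $M$,
$$y\in[0,1]^n\ \text{ and }\ y(U)\ge\theta/4\quad\Longrightarrow\quad y\in\bar Q. \tag{6}$$
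Thus $x^*\in Q$. We denote by $Z$ the random vector in $B^n$ with independent coordinates and mean $y^*$. It takes each value in $B^n$ with probability at least $\theta$.

**Proposition 2.** *If the answer to RKP is no, then $x^*$ lies in the split closure of $Q$.*

**Proof.** The substitution $y=e-x$ maps split disjunctions to split disjunctions. So let $h(y)=\pi y-\pi_0$ have integer coefficients, and put
$$\bar Q_0=\{y\in\bar Q:h(y)\le0\},\qquad \bar Q_1=\{y\in\bar Q:h(y)\ge1\}.$$
We must show that $y^*\in\operatorname{conv}(\bar Q_0\cup\bar Q_1)$, and we may assume $0<h(y^*)<1$. The sets
$$V_0=\{z\in B^n:h(z)\le0\},\qquad V_1=\{z\in B^n:h(z)\ge1\}$$
are then nonempty and partition $B^n$. For $j\in\{0,1\}$, call $V_j$ *thin* if every $z\in V_j$ has $h(z)=j$ and $z(U)=0$. Replacing $h$ by $1-h$ exchanges the two sides.

*Case 1: neither set is thin.* Let $y^j=\mathbb E[Z\mid Z\in V_j]$. The point $y^*$ lies on the segment $[y^0,y^1]$. We claim that $[y^0,y^*]$ meets $\bar Q_0$.

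If some $z\in V_0$ has $z(U)\ge1$, then $y^0(U)\ge\theta$, and $y^0\in\bar Q_0$ by (6). Otherwise some $z\in V_0$ has $h(z)\le-1$, and hence $h(y^0)\le-\theta$. The point $y=(1-\frac\theta2)y^0+\frac\theta2y^*$ then satisfies
$$h(y)\le-\tfrac\theta2+\tfrac\theta2=0,\qquad y(U)\ge\tfrac38\theta,$$
so $y\in\bar Q_0$ by (6). This proves the claim.

By symmetry, $[y^*,y^1]$ meets $\bar Q_1$. The point $y^*$ lies between the two points found.

*Case 2: one of the sets, say $V_0$, is thin.* The minimum of $h$ over $B^n$ is then 0. With $J=\{i:\pi_i>0\}$ and $J'=\{i:\pi_i<0\}$, this means
$$h(y)=\sum_{i\in J}\pi_iy_i+\sum_{i\in J'}|\pi_i|(1-y_i).$$
The incidence vector of $N\setminus J$ belongs to $V_0$, so $U\subseteq J$. If $J'$ were nonempty, we would have $h(y^*)\ge\frac34+\frac12>1$. Hence $J'=\emptyset$, and $f=y^*(J)$ satisfies $\frac34\le f\le h(y^*)<1$. Define
$$y^0_i=\begin{cases}0,&i\in J,\\ \min\{1,\ y^*_i/(1-f)\},&i\notin J,\end{cases}\qquad\quad y^1=\frac{y^*-(1-f)y^0}{f}.$$
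Then $y^*=(1-f)y^0+fy^1$. We have $0\le y^1\le y^*/f\le e$, as well as $h(y^1)\ge y^1(J)=1$ and $y^1(U)\ge\frac34$. Thus $y^1\in\bar Q_1$. Since $y^0\in[0,1]^n$ and $h(y^0)=0$, it remains to prove $ay^0\ge D$.

Let $t$ be the first index with $|J\cap\{p_t,q_t\}|\ne1$, and let $t=r+1$ if there is none. By (5), $1-f\le4^{-t}$. Every item $i$ in the first $t-1$ pairs has $y_i^*\ge3\cdot4^{-t}$. So in each of these pairs, the item outside $J$ has $y^0_i=1$.

If $t=r+1$, then $y^0$ is the incidence vector of $N\setminus J$. As $y^*(J)<1$ and the answer to RKP is no, Lemma 3 shows that $J$ is not a cover. Therefore $ay^0=a(N)-a(J)\ge D$.

If $t\le r$, then $J$ cannot contain both $p_t$ and $q_t$, since that would give $f\ge y^*(E_t)>1$. So it contains neither, and both items have $y^0_i\ge3\cdot4^{-t-1}/4^{-t}=\frac34$. By (1),
$$ay^0\ge\sum_{s<t}\sigma_s+\tfrac32\sigma_t=\sigma+W\ge D.\qquad\square$$

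**Proposition 3.** *If the answer to RKP is no, then $x^*$ satisfies every lifted cover inequality. It also satisfies every valid inequality $\alpha x\le\beta$ for $P$ in which $\alpha$ is integral and has fewer than $k$ entries greater than 1.*

**Proof.** The first statement follows from Lemmas 2(4) and 3.

For the second, we may assume $\alpha\ge0$. Indeed, setting a coordinate to zero keeps a point in $P$, so replacing the negative coefficients by zero gives a valid inequality that is at least as strong.

Write the inequality as $\alpha y\ge\kappa$, where $\kappa=\alpha(N)-\beta$. There is nothing to prove if $\kappa\le0$, so let $\kappa>0$. Some $u\in U$ has $\alpha_u\le1$, and the $u$th unit vector belongs to $\bar Q$. Hence $\kappa\le1$. The support $S$ of $\alpha$ is a cover, since otherwise its incidence vector would be a point $x\in P$ with $\alpha(e-x)=0<\kappa$. Lemma 3 now gives
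$$\alpha y^*\ge y^*(S)\ge1\ge\kappa.\qquad\square$$

A point $\bar x$ belongs to the *Lasserre relaxation of level $j$* if there is a linear functional $\mathcal L$ on the real functions on $B^n$ such that:

- $\mathcal L(1)=1$ and $\mathcal L(x_i)=\bar x_i$ for all $i$;
- $\mathcal L(\varphi^2)\ge0$ for all polynomials $\varphi$ of degree at most $j+1$;
- $\mathcal L((b-ax)\varphi^2)\ge0$ for all polynomials $\varphi$ of degree at most $j$.

Kurpisz et al. [16] showed that large coefficients can keep this relaxation weak up to its last levels. The next proposition adapts their example to our row.

**Proposition 4.** *Whatever the answer to RKP, $x^*$ belongs to the Lasserre relaxation of level $k-1$.*

**Proof.** Let $\mathcal L$ be expectation with respect to $x=e-Z$. Only the last condition needs checking. It states that $\mathbb E[(aZ-D)\varphi(Z)^2]\ge0$ whenever $\deg\varphi<k$.

Fix the coordinates outside $U$. Every monomial of $\varphi$ misses a variable of $U$, so the sum of $(-1)^{z(U)}\varphi(z)$ over the $2^k$ settings of the coordinates in $U$ is zero. Isolate the term with $z(U)=0$, apply the Cauchy–Schwarz inequality, and sum over the settings outside $U$. This gives
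$$\sum_{z:\,z(U)=0}\varphi(z)^2\le2^k\sum_{z:\,z(U)\ge1}\varphi(z)^2 .$$
We have $az-D\ge-D$ always, and $az-D\ge M-D$ when $z(U)\ge1$. Therefore
$$\mathbb E[(aZ-D)\varphi(Z)^2]\ge\bigl(\theta(M-D)-2^kD\bigr)\sum_{z:\,z(U)\ge1}\varphi(z)^2\ge0.\qquad\square$$

**Theorem 1.** *For every fixed $0<\delta<1$, GSP is NP-hard. It remains so when $x^*$ belongs to the Lasserre relaxation of level $\lfloor n-n^\delta\rfloor$.*

**Proof.** Given an instance of RKP, let $k$ be the least power of 2 with $k\ge(2r+1)^{\lceil1/\delta\rceil}$. The row (2) and the point (4) can be computed in polynomial time. Since $n^\delta\ge2r+1$, we have $n-n^\delta\le k-1$.

A yes instance of RKP gives the Yes case by Lemma 3. A no instance gives the No case by Propositions 2 and 3. Proposition 4 gives the second statement. □

**Corollary 1.** *Fix $0<\delta<1$, and let $\mathcal F$ assign a class of inequalities to each row. Suppose that these inequalities, together with those of $Q$, imply all facet-defining minimal cover inequalities. Suppose also that each of them is a split cut, a lifted cover inequality, or an inequality as in (c). Then it is NP-hard to decide whether a given point of $Q$ violates a member of $\mathcal F$.*

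**Proof.** Some member is violated in the Yes case of GSP, and none is violated in the No case. □

The corollary applies to the Chvátal–Gomory cuts of the row, to its split cuts, and to the valid inequalities with 0–1 coefficients. It applies to the facet-defining members of each of these classes, and to any union of classes that satisfy its hypotheses.

It also recovers the hardness of separating a point of $Q$ from up-lifted cover, extended cover and $(1,k)$-configuration inequalities [7,12]. The last of these have at most one coefficient greater than 1. They include the inequalities of all minimal covers with at least three elements, and all covers in Theorem 1 have that many. The corollary does not recover the result of [7] for weight inequalities alone, since those need not imply the cover inequalities.

## 3. Separation at extreme points

A fractional extreme point of the LP relaxation never lies in the split closure of the whole system. It can lie in the split closure of each row, however, and in this form the gap persists. A *set packing row* is an inequality $x(S)\le1$.

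**Theorem 2.** *Consider BIPs with one general knapsack row and otherwise only set packing rows, whose LP relaxation has a unique optimal solution $\hat x$. It is NP-hard to distinguish the following cases.*

- *The point $\hat x$ violates a minimal cover inequality that defines a facet of the knapsack polytope of the general row.*
- *For every row, $\hat x$ satisfies all split cuts of that row, all its lifted cover inequalities, and all valid inequalities for its knapsack polytope that have integer coefficients, at most one of them greater than 1.*

**Proof.** Take the row (2) and the point (4) with $k=2$, and let $L'=L+2r+2$. The coordinates of $2^{L'}x^*$ are integers strictly between $0$ and $2^{L'}$. Applied to them, Lemma 1 gives a vector $\hat g$ and a nonsingular 0–1 matrix $\hat H$ of order $n+3L'$. The point $\hat x=2^{-L'}\hat g$ lies in the unit cube, extends $x^*$, and satisfies $\hat H\hat x=e$.

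The BIP consists of the row (2), with zero coefficients on the $3L'$ new variables, and the rows $\hat Hx\le e$. Its objective vector is the sum of the rows of $\hat H$. Since $\hat x$ is feasible and is the only solution of $\hat Hx=e$, it is the unique LP optimum.

A set packing row and the bounds define an integral polytope, so no inequality derived from such a row cuts off $\hat x$. The polytopes of the general row are $Q\times[0,1]^{3L'}$ and $P\times[0,1]^{3L'}$. If the answer to RKP is yes, Lemma 3 therefore gives the first case.

Suppose the answer is no, and fix the new variables at any $z\in B^{3L'}$. A split cut then restricts to a split cut of $Q$. A valid inequality with integer coefficients, at most one of them greater than 1, restricts to an inequality of the same kind for $P$. By Propositions 2 and 3, $(x^*,z)$ satisfies all these inequalities. So does $\hat x$, which is a convex combination of such points. Finally, the proof of Lemma 2(4) is unaffected by items of weight zero. Hence every lifted cover inequality of the general row has 0–1 coefficients and is satisfied as well. □

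Following [15], let DSP1 be the problem of deciding whether a given optimal extreme point of the LP relaxation violates a cover inequality of some row. For $m$ rows, the algorithm in [15, Theorem 2] uses $O(m2^mn)$ operations. Our reduction has few enough rows to show that the linear exponent is needed under the exponential time hypothesis (ETH). We use the result of [14] that, under ETH, 3-SAT with $\mu$ clauses cannot be solved in time $2^{o(\mu)}$.

**Corollary 2.** *Assume ETH, and let $\Lambda$ denote the input length. Then DSP1 cannot be solved in time $2^{o(m)}\Lambda^{O(1)}$. For every fixed $\gamma>1$, it cannot be solved in polynomial time on the instances with $m\le(\log_2\Lambda)^\gamma$.*

**Proof.** The reduction in [5, Section 34.5.5] turns a formula with $\mu$ clauses into a subset sum instance with $O(\mu)$ numbers of $O(\mu)$ bits each. Proposition 1 gives $r=O(\mu)$, and the BIP in Theorem 2 has $m=O(r)$ rows and length polynomial in $\mu$. This proves the first statement.

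For the second, we may take $\gamma$ rational. Multiply the objective by $2^K$, where $K=2^{\lceil m^{1/\gamma}\rceil}$. The answer is unchanged. The new length satisfies $m\le(\log_2\Lambda)^\gamma$ and $\Lambda=2^{o(\mu)}$, so a polynomial algorithm would contradict ETH. □

Theorem 2 of [15] states polynomial solvability for a polylogarithmic number of rows. Its proof establishes this for $m=O(\log\Lambda)$, and Corollary 2 shows that the wider statement fails under ETH.

The additional rows in Theorem 2, like those in [15, Theorem 3], serve only to make the point extreme. We next show that the cuts generated by the algorithm itself can play this role. Here we make no claim about the split closure.

**Problem DSP2**

*Input:* A knapsack problem $\max\{cx:ax\le b,\ x\in B^n\}$, minimal covers $C_1,\dots,C_\ell$, and points $x^0,\dots,x^\ell$. For $0\le j\le\ell$, the point $x^j$ is an optimal extreme point of
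$$\max\{cx:\ x\in Q,\ x(C_i)\le|C_i|-1\ \text{ for }i\le j\}.$$
For $j<\ell$, it violates the cover inequality of $C_{j+1}$.

*Output:* Does $x^\ell$ violate a cover inequality of $ax\le b$?

**Theorem 3.** *DSP2 is NP-complete. This holds even if $\ell=n-1$, all the given cover inequalities define facets of $P$, and $x^\ell$ is the unique optimum of the last LP and satisfies $ax^\ell=b$.*

**Proof.** A violated cover is a certificate. For hardness we reduce from RKP, using the row (2) with $U=\{u\}$ and $M=D+1$. Thus $n=2r+1$. Let $I_1,\dots,I_r$ be the supports of the rows of $H$, and let
$$\mathcal C=\{E_1,\dots,E_r,\ C(I_1),\dots,C(I_r)\}.$$
By Lemma 2, these are minimal covers and their inequalities define facets.

Define $\rho_{r+1}=G$ and $\rho_t=2\rho_{t+1}-g_t$ for $t=r,\dots,1$. Since $g_t\le G-1$, we have $\rho_t-G\ge2(\rho_{t+1}-G)+1$. Together with $r\ge L+2$ this gives
$$\rho_1>\dots>\rho_{r+1},\qquad \rho_1\ge2^r\ge4G>2\rho_r. \tag{7}$$
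For real $\varepsilon$, define $y^{(\varepsilon)}$ by
$$y^{(\varepsilon)}_u=1-\varepsilon\rho_1,\qquad y^{(\varepsilon)}_{p_t}=\varepsilon\rho_{t+1},\qquad y^{(\varepsilon)}_{q_t}=\varepsilon(\rho_t-\rho_{t+1}).$$
Then $y^{(\varepsilon)}_u+\sum_{s<t}y^{(\varepsilon)}_{q_s}=1-\varepsilon\rho_t$. It follows that $y^{(\varepsilon)}$ satisfies all relations in (3) with equality. As $g(I_j)=G$ for all $j$, it solves
$$y(C)=1,\qquad C\in\mathcal C. \tag{8}$$

We claim that (8) has no other solutions. Given a solution $y$, define $\varepsilon$ by $y(C(\emptyset))=1-\varepsilon G$, and put $\xi_t=y_{p_t}-y_{q_t}$. The equations for the sets $C(I_j)$ say that $H\xi=\varepsilon Ge$, so $\xi=\varepsilon g$. Let $\tau_t=1-y_u-\sum_{s<t}y_{q_s}$. The equation for $E_t$ says that $y_{p_t}=\tau_{t+1}$. Hence
$$\tau_{r+1}=\varepsilon G,\qquad \tau_t=\tau_{t+1}+y_{q_t}=2\tau_{t+1}-\varepsilon g_t .$$
Thus $\tau_t=\varepsilon\rho_t$ for all $t$, and $y=y^{(\varepsilon)}$.

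The value $ay^{(\varepsilon)}$ is affine in $\varepsilon$. At $\varepsilon=0$ it equals $M>D$. At $\varepsilon=1/\rho_1$ it equals
$$\frac1{\rho_1}\sum_{t=1}^r(\sigma_t\rho_t+w_t\rho_{t+1})\le\sigma-\tfrac12\sigma_r+W=\sigma<D,$$
where we used (7). So exactly one $\varepsilon^*$ satisfies $ay^{(\varepsilon^*)}=D$, and $0<\varepsilon^*<1/\rho_1$. Let $x^*=e-y^{(\varepsilon^*)}$. All its coordinates lie strictly between 0 and 1. It is the only point at which the row and all the inequalities of $\mathcal C$ are tight.

Let $c$ be the sum of $a$ and the incidence vectors of the members of $\mathcal C$. Then $x^*$ is the unique maximizer of $cx$ over the points of $Q$ that satisfy the inequalities of $\mathcal C$.

Now run the cutting plane method, starting from $Q$. In each round, compute an optimal extreme point and add one violated inequality from $\mathcal C$, stopping when there is none. This takes polynomial time. The final point satisfies all inequalities of $\mathcal C$ and is optimal for a relaxation, so it is $x^*$. It is an extreme point at which no bound is tight, so all $2r=n-1$ inequalities have been added.

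The record of this run is an input for DSP2 with the stated properties. By Lemma 3, its answer is that of RKP. □

Replacing the objective by $a$ makes $x^*$ an optimal solution of the one-row relaxation, which gives Theorem 1 of [15]. Regarding the cuts as rows of a BIP gives Theorem 3 of [15], because each cut defines an integral polytope together with the bounds.

## 4. Polynomially solvable cases of the gap problem

We close by showing that two natural strengthenings of Theorem 1 are impossible unless P = NP. Related positive results are the approximate separation of inequalities of small pitch by Faenza et al. [9] and the relaxations of quasi-polynomial size of Fiorini et al. [11]. The proof uses the rounding method of Ibarra and Kim [13], and a way of combining covering inequalities that goes back to Balas and Ng [1].

**Proposition 5.** *GSP is polynomially solvable if its No case is replaced by the condition $x^*\in Q''$. The same holds if it is replaced by the condition that $x^*$ satisfies every valid inequality $\alpha x\le\beta$ for $P$ with $\alpha\in\{0,1,2\}^n$.*

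**Proof.** Let $y^*=e-x^*$, number the items so that $y_1^*\ge\dots\ge y_n^*$, and write $N_j=\{1,\dots,j\}$.

We first describe a subroutine. Given $j\ge1$ and $X\subseteq N_j$, it considers the covers $C$ with $C\cap N_j=X$. Such covers exist exactly when $X\cup(N\setminus N_j)$ is one. In that case it returns one whose value $y^*(C)$ is within $y_j^*/2$ of the minimum. If $y_j^*=0$, the set $X\cup(N\setminus N_j)$ will do. Otherwise, round each $y_i^*$ with $i>j$ down to a multiple of $y_j^*/(2n)$. In these units the costs are integers of size at most $2n$, so dynamic programming solves the rounded problem in polynomial time. The total rounding error is at most $y_j^*/2$.

Let $\mathcal X_0=\{\emptyset\}$. For $j=1,\dots,n$, apply the subroutine to $X$ and to $X\cup\{j\}$ for every $X\in\mathcal X_{j-1}$. Keep in $\mathcal X_j$ those sets for which it returns a cover $C$ with
$$y^*(C)<1+y_j^*/2. \tag{9}$$
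If $C^*$ is a violated cover, induction shows that $C^*\cap N_j\in\mathcal X_j$ for all $j$. So if every list has at most $(n+1)(n^2+1)$ members, we decide the problem by inspecting $\mathcal X_n$.

Otherwise we stop at the first longer list $\mathcal X_j$ and answer Yes. To justify this, we exhibit a violated inequality that is valid for $Q''$ and has coefficients in $\{0,1,2\}$. This excludes both versions of the No case.

More than $n^2+1$ members of $\mathcal X_j$ have the same cardinality, and at most $n^2$ sets arise from a given one by exchanging a single element. Hence there are $X,X'\in\mathcal X_j$ with $|X\setminus X'|=|X'\setminus X|\ge2$. Let $C$ and $C'$ be the covers returned for them. Let $i$ minimize $a_i$ over the symmetric difference $X\triangle X'$, and assume by symmetry that $i\in X$. Put
$$R=C\cap C',\qquad S=(C\triangle C')\setminus\{i\},\qquad s=|S|\ge3 .$$

For every $l\in S$, the set $(R\cup S)\setminus\{l\}$ is a cover. If $l\in C$, it contains $C'$. If $l\in C'$, choose $l'\in X'\setminus X$ different from $l$. The set then contains $(C\setminus\{i\})\cup\{l'\}$, which is a cover because $a_{l'}\ge a_i$.

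The sum of these $s$ cover inequalities is $s\,y(R)+(s-1)\,y(S)\ge s$. Thus $2y(R)+y(S)\ge s/(s-1)>1$ holds on $Q'$, and
$$2y(R)+y(S)\ge2$$
holds on $Q''$. In the variables $x$, this inequality has coefficients in $\{0,1,2\}$. By (9) and $i\le j$,
$$2y^*(R)+y^*(S)=y^*(C)+y^*(C')-y_i^*<2+y_j^*-y_i^*\le2,$$
so $x^*$ violates it. □

## References

[1] E. Balas, S.M. Ng, On the set covering polytope: I. All the facets with coefficients in {0,1,2}, Math. Programming 43 (1989) 57–69.

[2] A. Caprara, A.N. Letchford, On the separation of split cuts and related inequalities, Math. Programming 94 (2003) 279–294.

[3] R. Chen, H. Zhu, The complexity of recognizing facets for the knapsack polytope, arXiv:2211.03311.

[4] W. Cook, R. Kannan, A. Schrijver, Chvátal closures for mixed integer programming problems, Math. Programming 47 (1990) 155–174.

[5] T.H. Cormen, C.E. Leiserson, R.L. Rivest, C. Stein, Introduction to Algorithms, 3rd ed., MIT Press, Cambridge, MA, 2009.

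[6] H. Crowder, E.L. Johnson, M.W. Padberg, Solving large-scale zero-one linear programming problems, Oper. Res. 31 (1983) 803–834.

[7] A. Del Pia, J. Linderoth, H. Zhu, On the complexity of separating cutting planes for the knapsack polytope, arXiv:2111.06556.

[8] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, Combinatorica 19 (1999) 297–300.

[9] Y. Faenza, I. Malinović, M. Mastrolilli, O. Svensson, On bounded pitch inequalities for the min-knapsack polytope, arXiv:1801.08850.

[10] C.E. Ferreira, On combinatorial optimization problems arising in computer systems design, Ph.D. Thesis, Technische Universität Berlin, 1994.

[11] S. Fiorini, T. Huynh, S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, Math. Programming 190 (2021) 467–482.

[12] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Lifted cover inequalities for 0-1 integer programs: complexity, INFORMS J. Comput. 11 (1999) 117–123.

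[13] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[15] D. Klabjan, G.L. Nemhauser, C. Tovey, The complexity of cover inequality separation, Oper. Res. Lett. 23 (1998) 35–40.

[16] A. Kurpisz, S. Leppänen, M. Mastrolilli, On the hardest problem formulations for the 0/1 Lasserre hierarchy, arXiv:1510.01891.
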